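\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, urlcolor=blue, linktocpage=true}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title[Networks with fixed weights on the whole line]{On the best approximation on the whole real line by single hidden layer networks with fixed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Guliyev and Ismailov constructed a sigmoidal function for which networks with the fixed weight $1$ and two hidden neurons are dense in $C[a,b]$. We determine what remains of this result when the target functions are supported in a given segment and the uniform error is measured on the whole real line. For continuous targets of norm at most $1$, the least worst-case error of networks with $n$ neurons, over all measurable activation functions, is exactly $1/(2n)$. One bounded smooth function, which is not sigmoidal, attains this value for every $n$. For targets of H\"older smoothness $r$, the least worst-case error is $n^{-r-1}$ up to logarithmic factors, a full order better than the classical rate. This bound is achieved by a strictly increasing sigmoidal function depending on $n$ and $r$. Finally, if the common weight may depend on the target and on the accuracy, then two neurons with a suitable sigmoidal function approximate every continuous function vanishing at infinity.
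\end{abstract}

\maketitle

\tableofcontents

\section{Introduction} \label{sec:introduction}

A single hidden layer feedforward neural network (SLFN) with one input and $n$ hidden neurons computes a function
\begin{equation} \label{eq:slfn}
  \sum_{i=1}^n c_i \sigma(w_i x - \theta_i).
\end{equation}
Here $\sigma \colon \R \to \R$ is the activation function, and the real numbers $w_i$, $\theta_i$ and $c_i$ are the weights, thresholds and coefficients. The function $\sigma$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. If $\sigma$ is continuous and is not a polynomial, and $n$ is unrestricted, then the functions~\eqref{eq:slfn} are dense in $C[a,b]$ (see \cite{C89, LLPS93} and the survey \cite{P99}).

Much of this freedom is unnecessary. Hahm and Hong \cite{HH04} showed that for a bounded measurable sigmoidal function all the weights may be taken equal to one number $K$, which depends on the accuracy. For such networks, Cao and Xie \cite{CX10} obtained the error bound $O(n^{-\alpha})$ on Lipschitz classes of order $\alpha$. Maiorov and Pinkus \cite{MP99} found that a specially designed $\sigma$ makes the number of neurons independent of the accuracy. The following theorem fixes both the weight and the number of neurons. In it, a function is called \emph{$\lambda$-increasing} if its uniform distance from some increasing function is at most $\lambda$.

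\begin{theorem}[Guliyev and Ismailov \cite{GI18}] \label{thm:GI}
For every segment $[a,b]$ and every $\lambda > 0$ there is a $\lambda$-increasing sigmoidal function $\sigma \in C^\infty(\R)$ such that the networks $c_1 \sigma(x - \theta_1) + c_2 \sigma(x - \theta_2)$ are dense in $C[a,b]$.
\end{theorem}

Later work produced deep networks of fixed size with elementary activation functions \cite{SYZ22, Y21}, and studied the least number of neurons needed in several variables \cite{CWW26}. These results, like Theorem~\ref{thm:GI}, concern bounded domains. In Theorem~\ref{thm:GI} the graph of $\sigma$ stores a dense sequence of polynomials, and a threshold moves the required one onto $[a,b]$. All the other polynomials remain in the network outside $[a,b]$, where no error is counted.

It is natural to ask what happens if the error is counted everywhere. Uniform approximation on the whole space is possible for large classes of activation functions when $n$ is unrestricted. We refer to Ito \cite{I92}, who also considered networks without scaling, and to van Nuland \cite{vN24}. Our question is how small the error can be for a given $n$, if the weight is $1$ and $\sigma$ is chosen in the best way. Let $\|\cdot\|$ be the supremum norm on $\R$, and put
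\begin{equation*}
  E_n(f, \sigma) := \inf_{c_i, \theta_i \in \R} \Big\| f - \sum_{i=1}^n c_i \sigma(\cdot - \theta_i) \Big\|, \qquad
  E_n(\mathcal{F}) := \inf_\sigma \sup_{f \in \mathcal{F}} E_n(f, \sigma).
\end{equation*}
The second infimum is over all measurable functions $\sigma \colon \R \to \R$. No bounds are imposed on $\sigma$, $c_i$ or $\theta_i$.

The closest earlier results known to us concern the periodic analogue of $E_n(\mathcal{F})$, which was studied by Maiorov \cite{M05} and by D\~ung and Micchelli \cite{DM13}. For the $L_2$ Sobolev ball of order $r > 1/2$ on the circle, with the error measured in $L_2$, that quantity lies between constant multiples of $(n \log n)^{-r}$ and $n^{-r}$ (see \cite[Theorem~1.5]{DM13}). Thus in that setting no activation function improves the exponent $r$. This is also the exponent of spline approximation, and the best one for methods whose $n$ parameters depend continuously on the target \cite{DHM89}. On a segment, by Theorem~\ref{thm:GI}, the corresponding quantity is zero for $n \ge 2$.

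In this paper, we show that the line differs from both the circle and the segment. We consider targets supported in a given segment. Since $\sigma$ may be rescaled, we take this segment to be $[0,1]$. Let $\cB$ be the set of continuous functions $f$ on $\R$ which vanish outside $[0,1]$ and satisfy $\|f\| \le 1$. For $r = \ell + \alpha$, where $\ell \ge 0$ is an integer and $0 < \alpha \le 1$, let $\cH^r$ be the set of functions $f \in C^\ell(\R)$ which vanish outside $[0,1]$ and satisfy
\begin{equation} \label{eq:holder}
  |f^{(\ell)}(x) - f^{(\ell)}(y)| \le |x - y|^\alpha, \qquad x, y \in \R.
\end{equation}
This is a compact subset of $\cB$. We prove that
\begin{equation*}
  E_n(\cB) = \frac{1}{2n}, \qquad n \ge 1,
\end{equation*}
and that, with positive constants depending only on $r$,
\begin{equation*}
  c \left( \frac{1}{n \log n} \right)^{r+1} \le E_n(\cH^r) \le C \left( \frac{\log^2 n}{n} \right)^{r+1}, \qquad n \ge 2.
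\end{equation*}
Hence Theorem~\ref{thm:GI} does not extend to the line with any fixed number of neurons. The freedom to design $\sigma$ is nevertheless worth exactly one power of $n$, and it gives a rate even for targets with no smoothness at all. The value $1/(2n)$ is attained for all $n$ by a single function, which is not sigmoidal. The upper bound for $\cH^r$ is attained by a strictly increasing sigmoidal function, which depends on $n$ and $r$.

The activation functions are constructed in Sections~\ref{sec:continuous} and~\ref{sec:smooth}. Section~\ref{sec:properties} contains the tools for the lower bounds, and Section~\ref{sec:main} contains the main theorems. In Section~\ref{sec:variable} we show that the obstruction disappears if the common weight is allowed to vary from one network to another.

We write $C_0(\R)$ for the space of continuous functions vanishing at infinity, and $\|\cdot\|_p$ for the norm of $L_p(\R)$. By $\cM_n$ we denote the set of real measures $\mu = \sum_{i=1}^n c_i \delta_{\theta_i}$, so that our networks are the convolutions $\mu * \sigma$ with $\mu \in \cM_n$. The Fourier transform is $\widehat f(\xi) = \int f(x) e^{-i \xi x}\,dx$.

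\section{Construction of an activation function for continuous targets} \label{sec:continuous}

In this section, we construct a bounded function $\sigma \in C^\infty(\R)$ such that
\begin{equation} \label{eq:upper1}
  E_n(f, \sigma) \le \frac{\|f\|}{2n}, \qquad f \in \cB, \quad n = 1, 2, \ldots.
\end{equation}
We store $n$ widely scattered copies of a target, each of height about $1/n$. A suitable sum of $n$ translates brings these copies together on $[0,1]$, and leaves only isolated small copies elsewhere. This device is known from work on systems of translates (see Remark~\ref{rem:credit}). To reach the constant $1/2$, and to serve all $n$ at once, we add further copies which partly cancel the unwanted ones. The bookkeeping is done with Laurent polynomials.

\medskip
1. For a real Laurent polynomial or formal series $p$, let $|p|_\infty$ be the supremum of the moduli of its coefficients. The \emph{degree} of a monomial $z^v = z_1^{v_1} \cdots z_m^{v_m}$, $v \in \Z^m$, is $\sum v_i$, and its \emph{level} is $\sum \max\{v_i, 0\}$. Let $S_{e,l}$ be the sum of all monomials of degree $e$ and level $l$, and put $d_m := z_1 + \cdots + z_m$.

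Suppose that $z^v$ has degree $e+1$, level $l$ and exactly $k$ positive exponents. Then $z^v / z_i$ has level $l-1$ for $k$ values of $i$, and level $l$ for the remaining values. Hence the coefficient of $z^v$ in $d_m \sum_{j \ge 0} \alpha_j S_{e,j}$ is
\begin{equation} \label{eq:coefficient}
  k \alpha_{l-1} + (m-k) \alpha_l, \qquad \text{where } \alpha_{-1} := 0.
\end{equation}

In $n$ variables, define
\begin{equation*}
  p_n := \frac{2n-1}{2n^2} S_{-1,0} - \frac{1}{2n^2} S_{-1,1}.
\end{equation*}
By~\eqref{eq:coefficient}, the coefficients of $d_n p_n$ at the levels $0$, $1$ and $2$ are $1 - 1/(2n)$, $1/(2n)$ and $-k/(2n^2)$, where $k \le n$. There are no other terms. Therefore
\begin{equation} \label{eq:p}
  |p_n|_\infty = \frac{2n-1}{2n^2}, \qquad |d_n p_n|_\infty = \frac{2n-1}{2n}, \qquad |d_n p_n - 1|_\infty = \frac{1}{2n}.
\end{equation}

\medskip
2. For all $m, n \ge 1$ we now find a Laurent polynomial $h = h_{m,n}$ in $m$ variables, homogeneous of degree $0$ and with constant term $1$, such that
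\begin{equation} \label{eq:h}
  |h - 1|_\infty \le \frac{1}{2n-1}, \qquad |d_m h|_\infty \le B := \frac{n^2}{(2n-1)m}.
\end{equation}
If $B \ge 1$, take $h := 1$. Assume now that $B < 1$, which implies $m \ge 2$.

If $n = 1$, then $B = 1/m$. Put $w(v) := \max\{0, 1 - m^{-2} \sum |v_i|\}$ and
\begin{equation*}
  h := \sum_{v_1 + \cdots + v_m = 0} w(v) \cos \frac{2\pi (v_1 + 2v_2 + \cdots + m v_m)}{m}\, z^v.
\end{equation*}
For $z^v$ of degree $1$, the coefficient of $z^v$ in $d_m h$ is a sum of $m$ terms. The cosines in these terms add up to zero, and their weights differ from $w(v)$ by at most $m^{-2}$. This gives~\eqref{eq:h}.

If $n \ge 2$, put
\begin{equation*}
  t := \frac{1-B}{m-1}, \qquad h := 1 - t S_{0,1} + \frac{t}{m-1} S_{0,2}.
\end{equation*}
The inequality $t \le 1/(2n-1)$ is equivalent to $2n \le m + n^2/m$, so the first part of~\eqref{eq:h} holds. By~\eqref{eq:coefficient}, the coefficients of $d_m h$ are $B$ at level $1$, either $0$ or $-tm/(m-1)$ at level $2$, and $kt/(m-1)$ with $k \le m$ at level $3$. It remains to check that $tm/(m-1) \le B$, that is, $m \le B(m^2 - m + 1)$. This follows from $B \ge 4/(3m)$ and $4(m^2 - m + 1) - 3m^2 = (m-2)^2$.

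Note that all exponents in $p_m$ and $h_{m,n}$ have modulus at most $m^2$, whatever $n$ is.

\medskip
3. Choose a sequence of pairs $(f_j, n_j)$, where $f_j \in C_c^\infty(0,1)$, $\|f_j\| = 1$ and $n_j$ is a positive integer, such that for each $n$ the functions $f_j$ with $n_j = n$ are dense in $\{f \in \cB : \|f\| = 1\}$. Give the $j$-th pair its own variables $\mathbf{z}_j = (z_{j,1}, \ldots, z_{j,n_j})$, and set
\begin{equation*}
  D_j := d_{n_j}(\mathbf{z}_j), \qquad Q_j := p_{n_j}(\mathbf{z}_j) \prod_{k \ne j} h_{n_k, n_j}(\mathbf{z}_k).
\end{equation*}
The product is a formal series, in which all but finitely many factors contribute their constant term $1$ to any given monomial. Different factors have different variables. Thus each coefficient of the product is a product of coefficients of the factors. By~\eqref{eq:p} and~\eqref{eq:h}, we have $|Q_j|_\infty \le 1/2$ and
\begin{equation} \label{eq:cross}
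  |D_k Q_j|_\infty \le \frac{2n_j - 1}{2n_j^2} \cdot \frac{n_j^2}{(2n_j - 1) n_k} = \frac{1}{2n_k}, \qquad j \ne k.
\end{equation}
Considering separately the monomials which involve only $\mathbf{z}_k$ and those which involve other variables, we also get
\begin{equation} \label{eq:own}
  |D_k Q_k - 1|_\infty \le \max \left\{ \frac{1}{2n_k},\ \frac{2n_k - 1}{2n_k} \cdot \frac{1}{2n_k - 1} \right\} = \frac{1}{2n_k}.
\end{equation}

Every monomial of $Q_j$ has degree $-1$ in $\mathbf{z}_j$ and degree $0$ in each other group of variables. Hence the series $Q_1, Q_2, \ldots$ have no monomials in common. For fixed $k$, the same is true of $D_k Q_1, D_k Q_2, \ldots$.

\medskip
4. In all these series the exponent of $z_{k,i}$ has modulus at most $n_k^2 + 1$. Choose positive integers $\theta_{k,i}$ one after another, so that each exceeds twice the sum of the numbers $(n_{k'}^2 + 1) \theta_{k',i'}$ over its predecessors. Then different exponent vectors $v$ obeying the above bound give different integers $v \cdot \theta := \sum v_{k,i} \theta_{k,i}$. Writing $Q_j = \sum_v q_{j,v} z^v$, define
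\begin{equation*}
  \sigma(x) := \sum_j \sum_v q_{j,v} f_j(x - v \cdot \theta).
\end{equation*}
Each interval between consecutive integers carries at most one nonzero term. Therefore $\sigma \in C^\infty(\R)$ and $\|\sigma\| \le 1/2$.

Translation by $\theta_{k,i}$ corresponds to multiplication by $z_{k,i}$. So the function $\sum_i \sigma(\cdot - \theta_{k,i}) - f_k$ is given by the same formula as $\sigma$, with $D_k Q_j$ in place of $Q_j$ for $j \ne k$, and with $D_k Q_k - 1$ in place of $Q_k$. Its terms again have disjoint supports. By~\eqref{eq:cross} and~\eqref{eq:own},
\begin{equation*}
  \Big\| f_k - \sum_{i=1}^{n_k} \sigma(\cdot - \theta_{k,i}) \Big\| \le \frac{1}{2n_k}, \qquad k = 1, 2, \ldots.
\end{equation*}
Density and homogeneity now give~\eqref{eq:upper1}.

\section{Construction of a sigmoidal function for smooth targets} \label{sec:smooth}

Fix $r > 0$. In this section $C$ denotes constants depending only on $r$, and $m$ is a sufficiently large integer. We construct a strictly increasing sigmoidal function $\sigma \in C^\infty(\R)$, depending on $m$ and $r$, such that
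\begin{equation} \label{eq:upper2}
  \sup_{f \in \cH^r} E_n(f, \sigma) \le C m^{-r-1} \qquad \text{whenever } n \ge C m \log^2 m.
\end{equation}

The network consists of two groups of neurons. The first reproduces the frequencies of $f$ below $m$ by sampling. The second recovers the remainder, of size about $m^{-r}$, from scattered copies, and this gains a factor of about $1/m$. The difficulty is that each group also acts on the part of $\sigma$ intended for the other. We control these interactions by means of
\begin{equation*}
  A(\xi) := 1 + \frac{(\xi^2 - m^2)^2}{m^2}, \qquad q(\xi) := \left( \frac{\xi}{m} \right)^k,
\end{equation*}
where $k$ is the least even integer exceeding $(r+5) \log_2 m$. As usual, $a(D) f$ denotes the function with Fourier transform $a \widehat f$.

\medskip
1. By compactness and mollification, there are real functions $f_1, \ldots, f_J \in C_c^\infty(-1,2)$, which satisfy~\eqref{eq:holder} and $\|f_j\| \le 1$, such that every $f \in \cH^r$ is within $m^{-r-1}$ of one of them. None of our constants will depend on $J$.

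Fix an even function $\rho \in C_c^\infty(-1/2, 1/2)$ with $\rho \ge 0$ and $\int \rho = 1$, such that $\widehat\rho$ and its first four derivatives are $O(e^{-\sqrt{|x|}})$. Any such bump function of Gevrey order less than $2$ has this decay. Let $\chi$ be the convolution of $\rho$ with the indicator of $[-m - 1/2, m + 1/2]$. Then $\chi = 1$ on $[-m, m]$, $\chi = 0$ outside $[-m-1, m+1]$, and $\chi$ is the Fourier transform of
\begin{equation*}
  X(x) := \frac{\sin((m + 1/2)x)}{\pi x}\, \widehat\rho(x).
\end{equation*}
We have $\|X\|_1 \le C \log m$ and $|X^{(i)}(x)| \le C m^{i+1} e^{-\sqrt{|x|}}$ for $0 \le i \le 4$. Moreover,
\begin{equation} \label{eq:jackson}
  |\widehat f_j(\xi)| \le C |\xi|^{-r}, \qquad \|f_j - X * f_j\| \le C m^{-r} \log m.
\end{equation}
The first bound is the usual consequence of~\eqref{eq:holder}. For the second, take a Schwartz function $V$ with $\widehat V = 1$ near $0$ and $\widehat V = 0$ outside $[-1,1]$, and put $V_m := mV(m\,\cdot)$. Taylor's formula gives $\|f_j - V_m * f_j\| \le C m^{-r}$. Since $X * V_m = V_m$, the norm in~\eqref{eq:jackson} is at most $1 + \|X\|_1$ times this quantity.

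\medskip
2. In this step, we treat the low frequencies. Let $\chi_1$ be an even smooth function with $0 \le \chi_1 \le 1$, equal to $1$ on $[-m-1, m+1]$ and to $0$ outside $[-m-2, m+2]$. Define $\tau_0$ by $\widehat\tau_0 := \chi_1 / A$. Since $A(\xi) \ge 1 + (|\xi| - m)^2$, and $q \le 2$ on the support of $\chi_1$, we have
\begin{equation} \label{eq:tau0}
  \|\tau_0\| \le 1, \qquad \|q(D) \tau_0\| \le 2.
\end{equation}
Put
\begin{equation*}
  u_j := A(D) X * f_j, \qquad \mu_j := \frac{\pi}{2m} \sum_{l \in \Z} u_j \Big( \frac{\pi l}{2m} \Big) \delta_{\pi l / (2m)}.
\end{equation*}
By Step~1,
\begin{equation} \label{eq:u}
  |u_j(x)| \le C m^3 e^{-\sqrt{|x|}},
\end{equation}
so the measures $\mu_j$ and $u_j\,dx$ have total variation at most $Cm^3$. The Poisson summation formula gives $\widehat\mu_j(\xi) = \sum_l \widehat u_j(\xi + 4ml)$. Hence $\widehat\mu_j = \widehat u_j = A \chi \widehat f_j$ on $[-5m/2, 5m/2]$. In particular,
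\begin{equation} \label{eq:low}
  \mu_j * \tau_0 = X * f_j.
\end{equation}

Let $F$ be a Schwartz function with $\widehat F = 0$ on $[-m, m]$, and let $F^\flat$ have Fourier transform $\widehat F / q$. We claim that
\begin{equation} \label{eq:flat}
  \|F^\flat\| \le C k \|F\|, \qquad \|\mu_j * F^\flat - u_j * F^\flat\| \le C k 2^{-k} m^3 \|F\|.
\end{equation}
Recall that if $a$ is locally absolutely continuous and $a, a' \in L_2$, then $a(\xi/m)$ is the Fourier transform of a function of $L_1$ norm at most $C(\|a\|_2 + \|a'\|_2)$. The first bound follows by taking $a(\xi) = \min\{1, \xi^{-k}\}$. For the second, take $a(\xi) = \omega(\xi) \xi^{-k}$, where $\omega$ is a fixed smooth function which vanishes on $[-2,2]$ and equals $1$ for $|\xi| \ge 5/2$. Then $(\widehat\mu_j - \widehat u_j)/q = (\widehat\mu_j - \widehat u_j)\, a(\cdot/m)$, and the claim follows.

\medskip
3. We turn to the high frequencies. On the set $T := \{m \le |\xi| \le m+1\}$ we have $A \le 10$ and $q \ge 1$. By~\eqref{eq:jackson}, we can choose $\beta = C m^{-r}$ so that the functions
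\begin{equation*}
  a_j(\xi) := \frac{\widehat u_j(\xi)}{\beta q(\xi)} = \frac{A(\xi) \chi(\xi)}{\beta q(\xi)}\, \widehat f_j(\xi), \qquad |\xi| \ge m,
\end{equation*}
satisfy $|a_j| \le 1/2$. They vanish outside $T$.

Let $N := \lceil m \log m \rceil$. We consider integer arrays $v = (v_{j,i})$, $1 \le j \le J$, $1 \le i \le N$. We write $e_{j,i}$ for the unit arrays and put $|v| := \sum |v_{j,i}|$. For a nonzero array $v \ge 0$, define a real Schwartz function $F_v$ by
\begin{equation*}
  \widehat F_v := (1 - \chi) \left( -\frac{A \chi}{\beta q} \right)^{|v| - 1} \prod_{j,i} \big( \widehat f_j \big)^{v_{j,i}},
\end{equation*}
where the right-hand side is $0$ on $[-m,m]$. Then
\begin{equation} \label{eq:recurrence}
  F_{e_{j,i}} = f_j - X * f_j, \qquad F_{v + e_{j,i}} = -a_j(D) F_v.
\end{equation}
If $|v| \ge 2$, then $\widehat F_v$ is supported in $T$, a set of measure $2$. Together with~\eqref{eq:jackson}, this gives
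\begin{equation} \label{eq:Fv}
  \|F_v\| \le C 2^{-|v|} m^{-r} \log m, \qquad |v| \ge 1.
\end{equation}

Put $\widetilde F_v := F_v$ if $v \ge 0$ and $1 \le |v| \le m$, and $\widetilde F_v := 0$ for all other integer arrays. For thresholds $\theta = (\theta_{j,i})$ to be chosen shortly, let
\begin{equation*}
  F(x) := \sum_v \widetilde F_v(x + v \cdot \theta).
\end{equation*}
For each $j$ we have
\begin{equation} \label{eq:R}
  a_j(D) F(x) + \frac{1}{N} \sum_{i=1}^N F(x - \theta_{j,i}) = \sum_v R_{j,v}(x + v \cdot \theta),
\end{equation}
where
\begin{equation*}
  R_{j,v} := a_j(D) \widetilde F_v + \frac{1}{N} \sum_{i=1}^N \widetilde F_{v + e_{j,i}}.
\end{equation*}
From~\eqref{eq:recurrence} and~\eqref{eq:Fv} we obtain the following.
\begin{enumerate}
  \item $R_{j,0} = f_j - X * f_j$.
  \item If $v \ge 0$ and $|v| \ne 0, m$, then $R_{j,v} = 0$.
  \item If $v \ge 0$ and $|v| = m$, then $R_{j,v} = -F_{v + e_{j,1}}$, so $\|R_{j,v}\| \le C m^{-r-1}$.
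  \item If $v$ has a negative entry, then $\widetilde F_v = 0$, and $v + e_{j,i} \ge 0$ for at most one $i$. So $\|R_{j,v}\| \le C N^{-1} m^{-r} \log m \le C m^{-r-1}$.
\end{enumerate}

\medskip
4. The functions $\widetilde F_v$, $R_{j,v}$ and $q(D) \tau_0$ belong to $C_0(\R)$ and do not depend on $\theta$. Only finitely many of them are nonzero. Take for $\theta$ a large multiple of an array with rationally independent entries. Then the relevant points $v \cdot \theta$ are as far apart as we wish, and each of the finite sums below has norm at most twice the largest norm of its terms. Thus we may fix $\theta$ so that $\|F\| \le C m^{-r} \log m$ and, for all $j$,
\begin{equation} \label{eq:spread}
  \Big\| \sum_{v \ne 0} R_{j,v}(\cdot + v \cdot \theta) \Big\| \le C m^{-r-1}, \qquad
  \Big\| \sum_{i=1}^N (q(D) \tau_0)(\cdot - \theta_{j,i}) \Big\| \le 4.
\end{equation}

Define the real Schwartz function $\tau := \tau_0 + F^\flat / \beta$, and consider
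\begin{equation} \label{eq:Nj}
  \mathcal{N}_j := \mu_j * \tau + \frac{\beta}{N} \sum_{i=1}^N (q(D) \tau)(\cdot - \theta_{j,i}).
\end{equation}
We have $u_j * F^\flat / \beta = a_j(D) F$ and $q(D) F^\flat = F$. Therefore~\eqref{eq:low} and~\eqref{eq:R} give
\begin{equation*}
\begin{split}
  \mathcal{N}_j - f_j = {} & \sum_{v \ne 0} R_{j,v}(\cdot + v \cdot \theta) + \frac{\mu_j * F^\flat - u_j * F^\flat}{\beta} \\
  & + \frac{\beta}{N} \sum_{i=1}^N (q(D) \tau_0)(\cdot - \theta_{j,i}).
\end{split}
\end{equation*}
By~\eqref{eq:flat}, the middle term has norm at most $C k 2^{-k} m^3 \log m \le C m^{-r-1}$. The other two terms are estimated by~\eqref{eq:spread}. Hence $\|\mathcal{N}_j - f_j\| \le C m^{-r-1}$.

\medskip
5. We now replace~\eqref{eq:Nj} by a finite network. By~\eqref{eq:tau0} and~\eqref{eq:flat}, $\|\tau\| \le C \log^2 m$. Discard the atoms of $\mu_j$ with $|x| > (r+6)^2 \log^2 m$. By~\eqref{eq:u}, their total variation is at most $C m^{-r-3} \log m$, so $\mathcal{N}_j$ changes by at most $C m^{-r-1}$. At most $C m \log^2 m$ atoms remain.

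Next, $q(D) \tau = \pm m^{-k} \tau^{(k)}$ is a uniform limit of difference quotients, each of which uses $k+1$ translates of $\tau$. So the sum in~\eqref{eq:Nj} can be approximated with any accuracy by $N(k+1) \le C m \log^2 m$ neurons. Thus each $f_j$ is within $C m^{-r-1}$ of a network with the activation function $\tau$ and at most $C m \log^2 m$ neurons.

\medskip
6. It remains to pass to a sigmoidal function. We show that for any $\tau \in C_0(\R)$ and $\eta > 0$ there is a strictly increasing sigmoidal $\sigma \in C^\infty(\R)$ with $E_3(\tau, \sigma) < \eta$.

Derivatives of functions from $C_c^\infty(\R)$ are dense in $C_0(\R)$, because the integral of a test function can be removed by subtracting a wide and low bump. Take $G \in C_c^\infty(\R)$ with $\|\tau - G'\| < \eta$, and put
\begin{equation*}
  w(x) := G(x) + (3\|G\| + 1) e^{-x^2/R^2}, \qquad \sigma(x) := \frac{1}{\|w\|_1} \int_{-\infty}^x w(t)\,dt.
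\end{equation*}
For large $R$ we have $w > 0$ and $\|\tau - w'\| < \eta$. Then $\sigma$ is strictly increasing and sigmoidal. Also, $w' = \|w\|_1 \sigma''$ is a uniform limit of multiples of second differences of $\sigma$. Hence $E_3(\tau, \sigma) < \eta$.

Apply this to the function $\tau$ of Step~4. If $\eta$ is small enough, replacing each neuron by three neurons changes each of the $J$ networks of Step~5 by at most $m^{-r-1}$. This proves~\eqref{eq:upper2}.

\section{Properties of networks with an arbitrary activation function} \label{sec:properties}

Both lower bounds rest on the fact that translations commute, which allows us to eliminate $\sigma$. Let $\sigma$ be measurable, let $f$ and $g$ be bounded and continuous, and let $\mu, \nu \in \cM_n$ satisfy
\begin{equation} \label{eq:two}
  \|f - \mu * \sigma\| \le \varepsilon, \qquad \|g - \nu * \sigma\| \le \varepsilon.
\end{equation}
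Then $\nu * f - \mu * g = \nu * (f - \mu * \sigma) - \mu * (g - \nu * \sigma)$. Consequently, for every $\varphi \in L_1(\R)$,
\begin{equation} \label{eq:commute}
  \|\varphi * \nu * f - \varphi * \mu * g\| \le \varepsilon \big( \|\varphi * \mu\|_1 + \|\varphi * \nu\|_1 \big).
\end{equation}

Thresholds may lie very close together, and their coefficients may nearly cancel. So $\varphi * \mu$ can be much smaller than the coefficients of $\mu$ suggest. The next two lemmas describe $\varphi * \mu$ without reference to the coefficients.

\begin{lemma} \label{lem:patterns}
Let $n \ge 1$, $0 < \eta < 1$, and let $\varphi \in C_c^\infty(0,1)$ be real and nonzero. There is a finite set $\mathcal{P} \subset C_c^\infty(0,2)$ of real functions of norm $1$ with the following property. For every $\mu \in \cM_n$ supported in $[0,1]$, some $P \in \mathcal{P}$ satisfies
\begin{equation*}
  \int (\varphi * \mu)(y) P(y)\,dy \ge (1 - \eta) \|\varphi * \mu\|_1.
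\end{equation*}
\end{lemma}

\begin{proof}
For $t = (t_0, \ldots, t_{n-1}) \in [0,1]^n$ and a unit vector $a \in \R^n$, consider the distribution $\Lambda_{a,t} := \sum_{k=0}^{n-1} a_k [t_0, \ldots, t_k]$. The brackets denote divided differences, and coincident nodes are allowed. Every nonzero $\mu$ in the lemma is a positive multiple of some $\Lambda_{a,t}$.

The value of $\Lambda_{a,t}$ at the polynomial $\prod_{i<k} (x - t_i)$ is $a_k$, so $\Lambda_{a,t} \ne 0$. The Fourier transforms of $\varphi$ and $\Lambda_{a,t}$ are nonzero entire functions, and hence $\varphi * \Lambda_{a,t} \ne 0$. By the Hermite--Genocchi integral formula for divided differences, $\varphi * \Lambda_{a,t} \in L_1(0,2)$ depends continuously on $(a,t)$. Thus the normalized functions $\varphi * \Lambda_{a,t} / \|\varphi * \Lambda_{a,t}\|_1$ form a compact subset of the unit sphere of $L_1(0,2)$. This sphere is covered by the open sets $\{G : \int GP > 1 - \eta\}$, where $P \in C_c^\infty(0,2)$ and $\|P\| = 1$. A finite subcover of the compact subset gives $\mathcal{P}$.
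\end{proof}

For the second lemma we need Tur\'an's inequality (see Nazarov \cite{N93}). It states that if $p(\xi) = \sum_{j=1}^k c_j e^{i \theta_j \xi}$ with real $\theta_j$, and $I' \subset I$ are intervals, then $\sup_I |p| \le (C |I| / |I'|)^{k-1} \sup_{I'} |p|$ with an absolute constant $C$. In particular, there is an absolute constant $A_0 \ge 1$ such that
\begin{equation} \label{eq:turan}
  |\widehat\nu(\xi)| \le \big( A_0 (1 + |\xi|) \big)^k \sup_{|\zeta| \le 1/8} |\widehat\nu(\zeta)|, \qquad \nu \in \cM_k, \quad \xi \in \R.
\end{equation}

\begin{lemma} \label{lem:sparse}
For every $n \ge 2$ there is a nonzero real Schwartz function $\varphi$, with $\widehat\varphi = 0$ outside $[-2,2]$, such that
\begin{equation*}
  \|\varphi * \mu\|_1 \le C_1 n \log n\, \|\varphi * \mu\| \qquad \text{for all } \mu \in \cM_n.
\end{equation*}
Here $C_1 \ge 1$ is an absolute constant.
\end{lemma}

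\begin{proof}
We show that half of the integral of $|\varphi * \mu|$ comes from a set of measure $O(n \log n)$. Fix an even nonnegative function $s \in C_c^\infty(-1/8, 1/8)$ of integral $1$, and put $S := \widehat s$. Let
\begin{equation*}
  J := \lceil \log_2 n \rceil, \qquad \gamma := \frac{1}{8J}, \qquad h := \frac{C_2}{\gamma}, \qquad L := 4h,
\end{equation*}
where the absolute constant $C_2 \ge 1$ is chosen below.

For $0 \le l < J$ and $k = 2^{l+1}$, let $w_l$ be the probability density proportional to $(\sin(h\xi) / (h\xi))^{2k}$. The latter function is at least $5/6$ for $|h\xi| \le (2k)^{-1/2}$, so the normalizing factor is at most $h \sqrt{2k}$. The function $W_l := \widehat w_l$ vanishes outside $[-2^l L, 2^l L]$. Using $3 + |\xi| \le 4|\xi|/\gamma$ for $|\xi| \ge \gamma$, we get
\begin{equation*}
\begin{split}
  \varepsilon_l & := \int_{|\xi| > \gamma} w_l(\xi) \big( A_0 (3 + |\xi|) \big)^k\,d\xi \\
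  & \le \frac{2\sqrt{2k}}{k-1} (4A_0)^k (h\gamma)^{1-2k} \le 4 \left( \frac{4A_0}{C_2} \right)^k.
\end{split}
\end{equation*}
Choose $C_2$, independently of $n$, so that
\begin{equation} \label{eq:epssum}
  \sum_l \varepsilon_l \le \min \left\{ \frac12,\ \frac{1}{8\|S\|_1} \right\}.
\end{equation}

Let $s_l$ equal $w_l$ on $[-\gamma, \gamma]$ and $0$ elsewhere, and put $S_l := \widehat s_l$. Let $U$ be the Fourier transform of the indicator of $[-1,1]$. Define
\begin{equation*}
  \varphi := U S S_0 S_1 \cdots S_{J-1}.
\end{equation*}
This is a real even Schwartz function. Its Fourier transform vanishes outside $[-5/4, 5/4]$. On $[-3/4, 3/4]$ it equals the constant $\kappa := 2\pi \prod_l \int s_l$, and $\kappa \ge 1$ by~\eqref{eq:epssum}.

Let $\mu = \sum c_i \delta_{\theta_i} \in \cM_n$ and $G := \varphi * \mu$. Call a point $x$ \emph{good} if, for each $0 \le l < J$, the interval $[x - 2^l L, x + 2^l L]$ contains fewer than $2^l$ atoms of $\mu$. Every other point is the centre of one of these intervals whose length is at most $2L$ times the number of atoms in it. By the Vitali covering lemma, the points which are not good form a set of measure at most $6Ln$.

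Fix a good point $x$, and define the measures
\begin{equation*}
  \nu_J := \sum_i c_i S(\theta_i - x) \delta_{\theta_i - x}, \qquad \nu_l := W_l \nu_{l+1}, \quad l = J-1, \ldots, 0.
\end{equation*}
Then $\nu_l \in \cM_{2^l}$ for all $l$, and $\nu_0 = 0$. Let $m_l$ be the maximum of $|\widehat\nu_l(\zeta)|$ for $|\zeta| \le 1/8 + l\gamma$. In the formula
\begin{equation*}
  \widehat\nu_l(\zeta) = \int w_l(\xi) \widehat\nu_{l+1}(\zeta + \xi)\,d\xi,
\end{equation*}
we estimate the part $|\xi| \le \gamma$ directly and the part $|\xi| > \gamma$ by~\eqref{eq:turan}. This gives $m_l \le (1 + \varepsilon_l) m_{l+1}$. Hence $m_l \le 2 m_J$ for all $l$.

Put $I_l := \int U S_0 \cdots S_{l-1}\,d\nu_l$. Then $I_0 = 0$, $I_J = G(x)$, and
\begin{equation*}
  I_{l+1} - I_l = \int U S_0 \cdots S_{l-1} (S_l - W_l)\,d\nu_{l+1}.
\end{equation*}
The function $U S_0 \cdots S_{l-1}$ is the Fourier transform of a nonnegative function which is supported in $[-2,2]$ and has integral at most $2$. So, again by~\eqref{eq:turan},
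\begin{equation*}
  |I_{l+1} - I_l| \le 2 \sup_{|\zeta| \le 2} \int_{|\xi| > \gamma} w_l(\xi) |\widehat\nu_{l+1}(\zeta + \xi)|\,d\xi \le 2 \varepsilon_l m_{l+1}.
\end{equation*}
It follows that $|G(x)| \le 4 m_J \sum_l \varepsilon_l$.

To estimate $m_J$, write $e_\zeta(t) := e^{i \zeta t}$. For $|\zeta| \le 1/4$ the Fourier transform of $S e_\zeta$ is supported in $[-3/8, 3/8]$, where $\widehat\varphi = \kappa$. Therefore
\begin{equation*}
  \widehat\nu_J(\zeta) = (\mu * (S e_\zeta))(x) = \kappa^{-1} (G * (S e_\zeta))(x),
\end{equation*}
and $m_J \le (|G| * |S|)(x)$. By~\eqref{eq:epssum}, every good point satisfies
\begin{equation*}
  |G(x)| \le \frac{(|G| * |S|)(x)}{2\|S\|_1}.
\end{equation*}
Integrating over the good points and over the remaining points, we obtain $\|G\|_1 \le \|G\|_1 / 2 + 6Ln\|G\|$. Since $L = 32 C_2 J$, the lemma follows.
\end{proof}

\section{Main results} \label{sec:main}

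We begin with the exact value of $E_n(\cB)$. Two target functions are enough to force the lower bound.

\begin{theorem} \label{thm:exact}
For every $n \ge 1$ we have $E_n(\cB) = 1/(2n)$. More precisely:
\begin{enumerate}
  \item[(a)] There is a bounded function $\sigma \in C^\infty(\R)$ such that $E_n(f, \sigma) \le \|f\| / (2n)$ for all $f \in \cB$ and all $n \ge 1$.
  \item[(b)] For any $n \ge 1$ and $0 < \eta < 1$ there are two infinitely differentiable functions $f, g \in \cB$ such that every measurable $\sigma$ satisfies
  \begin{equation*}
    \max \{ E_n(f, \sigma), E_n(g, \sigma) \} \ge \frac{1 - \eta}{2n}.
  \end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(a) is~\eqref{eq:upper1}. In part~(b), the identity $E_n(f(R\,\cdot), \sigma) = E_n(f, \sigma(\cdot / R))$, $R > 0$, shows that it suffices to find $f, g \in C_c^\infty(0, \infty)$ of norm $1$.

Take $\varphi$ and $\mathcal{P}$ as in Lemma~\ref{lem:patterns}, and consider the $2n^2$ scales $s = 10^{-l}$, $2 \le l \le 2n^2 + 1$. For each scale $s$ and each $P \in \mathcal{P}$, choose two subsets $A_{s,P}$ and $B_{s,P}$ of $\{2, 4, 8, \ldots\}$, with $2n$ elements each, so that all these sets are pairwise disjoint. Define
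\begin{equation*}
  f(x) := \sum_{s,P} \sum_{a \in A_{s,P}} P \Big( \frac{a - x}{s} \Big), \qquad
  g(x) := \sum_{s,P} \sum_{a \in B_{s,P}} P \Big( \frac{a - x}{s} \Big).
\end{equation*}
The summand indexed by $a$ is supported in $(a - 2s, a)$. Hence $\|f\| = \|g\| = 1$.

Assume that~\eqref{eq:two} holds with some $\varepsilon < 1$, so that $\mu, \nu \ne 0$. The atoms of $\mu$ and $\nu$ together determine fewer than $2n^2$ nonzero distances. So there is a scale $s$ for which none of these distances lies in $(s, 10s]$. The atoms then split into at most $2n$ clusters of diameter at most $s$, and atoms in different clusters are more than $10s$ apart. Let $t_\Gamma$ be the leftmost point of a cluster $\Gamma$.

Put $\varphi_s := s^{-1} \varphi(\cdot / s)$. At most $2n$ of the restrictions of $\mu$ and $\nu$ to the clusters are nonzero. Let $Y > 0$ be the largest $L_1$ norm of the convolution of $\varphi_s$ with such a restriction. By~\eqref{eq:commute}, the function $H := \varphi_s * \nu * f - \varphi_s * \mu * g$ satisfies
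\begin{equation} \label{eq:Hupper}
  \|H\| \le 2n \varepsilon Y.
\end{equation}
By symmetry, we may assume that $Y = \|\varphi_s * \nu|_\Gamma\|_1$ for some cluster $\Gamma$. After rescaling, Lemma~\ref{lem:patterns} gives $P \in \mathcal{P}$ with
\begin{equation} \label{eq:peak}
  \int (\varphi_s * \nu|_\Gamma)(y) P \Big( \frac{y - t_\Gamma}{s} \Big)\,dy \ge (1 - \eta) Y.
\end{equation}

The function $H$ is a sum of terms indexed by pairs $(\Gamma', a')$, where $\Gamma'$ is a cluster and $a'$ indexes a summand of $f$ or $g$. The term $(\Gamma', a')$ is supported within distance $1/50$ of $t_{\Gamma'} + a'$. We evaluate these terms at the point $t_\Gamma + a$, where $a \in A_{s,P}$.
\begin{enumerate}
  \item The term $(\Gamma, a)$ equals the integral in~\eqref{eq:peak}.
  \item The terms $(\Gamma, a')$ with $a' \ne a$ vanish, since $|a - a'| \ge 1$.
  \item The terms $(\Gamma', a)$ with $\Gamma' \ne \Gamma$ vanish, since they are supported within distance $2s$ of $t_{\Gamma'} + a$.
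  \item A term $(\Gamma', a')$ with $\Gamma' \ne \Gamma$ and $a' \ne a$ vanishes unless $a - a'$ is within $1/50$ of $t_{\Gamma'} - t_\Gamma$.
\end{enumerate}
A nonzero integer is a difference of two powers of $2$ in at most one way. So for each of the at most $2n - 1$ clusters $\Gamma' \ne \Gamma$, the exception in~(4) occurs for at most one $a$. Since $A_{s,P}$ has $2n$ elements, for one of them only the term $(\Gamma, a)$ survives. Hence $\|H\| \ge (1 - \eta) Y$. Comparing this with~\eqref{eq:Hupper}, we get $\varepsilon \ge (1 - \eta)/(2n)$.
\end{proof}

\begin{remark}
The function $\sigma$ in part~(a) vanishes at the integers and is therefore not sigmoidal. On a compact set $\mathcal{F} \subset \cB$, however, sigmoidal functions reach the same constant. Given $n$ and $\varepsilon > 0$, carry out the construction of Section~\ref{sec:continuous} with a suitable finite list of pairs $(f_j, n)$. It gives $\tau \in C_c^\infty(\R)$ and networks with coefficients of modulus at most $1$, whose errors on $\mathcal{F}$ are at most $1/(2n) + \varepsilon$. The sigmoidal function $(1 + e^{-x})^{-1} + n\tau(x)/\varepsilon$ then has error at most $1/(2n) + 2\varepsilon$ on $\mathcal{F}$. By Step~6 of Section~\ref{sec:smooth}, a strictly increasing sigmoidal function achieves this error with $3n$ neurons.
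\end{remark}

The second theorem shows that the gain of one power of $n$ persists for smooth targets, and that no larger power can be gained.

\begin{theorem} \label{thm:smooth}
For every $r > 0$ there are constants $c, C > 0$ such that the following holds for all $n \ge 2$.
\begin{enumerate}
  \item[(a)] There is a strictly increasing sigmoidal function $\sigma \in C^\infty(\R)$, depending on $n$ and $r$, such that
  \begin{equation*}
    E_n(f, \sigma) \le C \left( \frac{\log^2 n}{n} \right)^{r+1} \qquad \text{for all } f \in \cH^r.
  \end{equation*}
  \item[(b)] For every measurable $\sigma$ there is $f \in \cH^r$ such that
  \begin{equation*}
    E_n(f, \sigma) \ge c \left( \frac{1}{n \log n} \right)^{r+1}.
  \end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
For large $n$, part~(a) follows from~\eqref{eq:upper2} with $m = \lfloor n / (C \log^2 n) \rfloor$. For the remaining $n$ it follows from $\|f\| \le 1$ after enlarging the constant.

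In the proof of~(b), $C$ denotes absolute constants. Fix a nonnegative $\psi \in C_c^\infty(0,1)$ with $\sum_{k \in \Z} \psi(x - k/2) = 1$. Then $\|\psi\| = \psi(1/2) = 1$. Let $\delta > 0$ be a small absolute constant, on which the constants $C$ will not depend, and put
\begin{equation*}
  M := \frac{C_1 n \log n}{\delta} > 1, \qquad f_0(x) := \psi(Mx), \qquad e_\xi(x) := e^{i \xi x}.
\end{equation*}
Let $\mathcal{T}$ consist of the narrow bump $f_0$ and of the real and imaginary parts of $\psi e_\xi$, $|\xi| \le 4M$. There is $c_r > 0$, depending only on $r$, such that $c_r M^{-r} \mathcal{T} \subset \cH^r$. So it suffices to find $f \in \mathcal{T}$ with $E_n(f, \sigma) \ge 1/M$. Assume that there is no such $f$.

Take $\varphi$ from Lemma~\ref{lem:sparse} and put $\varphi_M := M \varphi(M\,\cdot)$. If $G = \varphi_M * \mu$ with $\mu \in \cM_n$, then $\|G\|_1 \le \delta \|G\|$, and $\widehat G$ vanishes outside $[-2M, 2M]$. For $|\xi| < \pi$ the real part of $e^{i\xi/2} \widehat\psi(\xi)$ is positive. Hence there is a Schwartz function $w$ with $\widehat w \widehat\psi = 1$ on $[-2,2]$. It follows that $G = M^2 w(M\,\cdot) * G * f_0$, and so $\|G\| \le CM \|G * f_0\|$. Since $\|f_0\|_1 \le 1/M$, we obtain
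\begin{equation} \label{eq:sparse}
  \|G\|_1 \le C \delta M \|G * f_0\|, \qquad \|G * f_0\|_1 \le C \delta \|G * f_0\|.
\end{equation}

Choose $\mu_0 \in \cM_n$ with $\|f_0 - \mu_0 * \sigma\| \le 1/M$. Then $\mu_0 \ne 0$. Since $\widehat\mu_0$ is entire, $G_0 := \varphi_M * \mu_0$ is also nonzero. We look for a second target $f$ for which $G_0 * f$ is spread over a long interval, in contrast to the second inequality in~\eqref{eq:sparse}. Put
\begin{equation*}
  S := \sup_{\xi \in \R} \|G_0 * (\psi e_\xi)\|.
\end{equation*}
Every complex-valued $u \in C_c^\infty(0,1)$ can be written as
\begin{equation*}
  u(x) = \frac{1}{2\pi} \sum_{k=-1}^1 \int \widehat u(\xi) \psi(x - k/2) e^{i \xi x}\,d\xi,
\end{equation*}
so $\|G_0 * u\| \le \|\widehat u\|_1 S$. Taking $u = f_0$ and $u = \psi' e_\xi$, and using~\eqref{eq:sparse}, we find that
\begin{equation} \label{eq:S}
  \|G_0\|_1 \le C \delta M S, \qquad \|G_0 * (\psi' e_\xi)\| \le CS.
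\end{equation}
In particular, $S > 0$. If $|\xi| > 4M$ and $\delta$ is small, then
\begin{equation*}
  \|G_0 * (\psi e_\xi)\| \le \|G_0\|_1 \int_{|\zeta| \ge 2M} |\widehat\psi(\zeta)|\,d\zeta \le C \delta S \le \frac{S}{2}.
\end{equation*}
Hence there is $\xi$ with $|\xi| \le 4M$ such that $Z := G_0 * (\psi e_\xi)$ has norm greater than $S/2$. Since $Z' - i \xi Z = G_0 * (\psi' e_\xi)$, the function $|Z|$ has Lipschitz constant at most $CS$. Thus $\int_I |Z| \ge 2 c_1 S$ for some interval $I$ of length $1$, with an absolute constant $c_1 > 0$. As $G_0$ is real, either the real or the imaginary part of $\psi e_\xi$ is a function $f \in \mathcal{T}$ with
\begin{equation} \label{eq:wide}
  \|G_0 * f\| \le S, \qquad \int_I |G_0 * f| \ge c_1 S.
\end{equation}

Choose $\mu \in \cM_n$ with $\|f - \mu * \sigma\| \le 1/M$, and put $G := \varphi_M * \mu$ and $Y := \|G * f_0\|$. By~\eqref{eq:commute}, \eqref{eq:sparse} and~\eqref{eq:S},
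\begin{equation*}
  \|G_0 * f - G * f_0\| \le \frac{\|G_0\|_1 + \|G\|_1}{M} \le C \delta (S + Y).
\end{equation*}
If $C\delta \le 1/2$, this and~\eqref{eq:wide} give $Y \le 3S$. Integrating over $I$ and using~\eqref{eq:sparse} once more, we conclude that
\begin{equation*}
  c_1 S \le \|G * f_0\|_1 + \|G_0 * f - G * f_0\| \le C \delta S.
\end{equation*}
For a sufficiently small $\delta$ this is a contradiction.
\end{proof}

\begin{remark} \label{rem:credit}
Some of the ideas used above have earlier sources. Storing a dense family of functions in the graph of $\sigma$ is the method of \cite{GI18, MP99}. Recovering a function from scattered small copies appears in the construction of frames of translates in $L_p$, $p > 2$, by Freeman, Odell, Schlumprecht and Zs\'ak \cite{FOSZ14}. See also Atzmon and Olevskii \cite{AO96} for the completeness of integer translates. The identity behind~\eqref{eq:commute} is known in blind deconvolution as the cross relation \cite{XLTK95}. As far as we know, the correction terms of Sections~\ref{sec:continuous} and~\ref{sec:smooth} and the two lower bounds are new.
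\end{remark}

\begin{remark}
Theorem~\ref{thm:smooth} determines the exponent of $n$, but not the power of the logarithm. We also do not know whether a single activation function can satisfy part~(a) for all $n$, as it does in Theorem~\ref{thm:exact}.
\end{remark}

\section{Analysis of the case of a variable weight} \label{sec:variable}

The term ``fixed weight'' has a weaker meaning in \cite{CX10, HH04} than in Theorem~\ref{thm:GI}. There all neurons of a network share one weight $K$, but $K$ may change with the target and the accuracy. Do our lower bounds survive if $K$ may be any positive number? Two networks with different weights no longer satisfy~\eqref{eq:commute}, and the answer turns out to be negative. One can store the targets at different scales and select a scale by a difference quotient. The argument is in the spirit of Marcinkiewicz's construction of universal primitives \cite{M35}.

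Fix $\lambda > 0$. Let $G_1, G_2, \ldots \in C_c^\infty(\R)$ be a sequence whose derivatives are dense in $C_0(\R)$, and in which every member occurs infinitely often. Choose $h_j > 0$ so that
\begin{equation*}
  \left\| \frac{G_j(\cdot + h_j) - G_j}{h_j} - G_j' \right\| \le \frac{1}{j}.
\end{equation*}
Starting from $\sigma_0(x) := (1 + e^{-x})^{-1}$, define
\begin{equation*}
  \sigma_j(x) := \sigma_{j-1}(x) + a_j G_j \Big( \frac{x - j}{K_j} \Big), \qquad j = 1, 2, \ldots.
\end{equation*}
Here we first take $a_j > 0$ so small that $a_j \|G_j\| \le 2^{-j} \lambda$ and $a_j \|G_j\| \le 2^{-j} a_i h_i / i$ for all $i < j$. We then take $K_j > 0$ so small that the new summand is supported in $(j - 1/2, j + 1/2)$ and $K_j \|\sigma_{j-1}'\| \le a_j / j$.

The limit $\sigma := \lim \sigma_j$ is infinitely differentiable. The difference $\sigma - \sigma_0$ vanishes at infinity and has norm at most $\lambda$, so $\sigma$ is sigmoidal and $\lambda$-increasing. Consider the network with two neurons
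\begin{equation*}
  \frac{\sigma(K_j x + j + K_j h_j) - \sigma(K_j x + j)}{a_j h_j}.
\end{equation*}
The contribution of $\sigma_{j-1}$ to it is at most $K_j \|\sigma_{j-1}'\| / a_j \le 1/j$ in modulus. The contribution of the $j$-th summand is within $1/j$ of $G_j'(x)$. The later summands contribute at most $2 \sum_{l > j} 2^{-l} / j \le 1/j$. Thus the network is within $3/j$ of $G_j'$ on the whole line. We have proved the following result.

\begin{theorem} \label{thm:variable}
For every $\lambda > 0$ there is a $\lambda$-increasing sigmoidal function $\sigma \in C^\infty(\R)$ with the following property. For any $f \in C_0(\R)$ and $\varepsilon > 0$ there are numbers $K > 0$, $c$, $\theta_1$ and $\theta_2$ such that
\begin{equation*}
  |f(x) - c\,\sigma(Kx - \theta_1) + c\,\sigma(Kx - \theta_2)| < \varepsilon \qquad \text{for all } x \in \R.
\end{equation*}
\end{theorem}

On a segment, Theorem~\ref{thm:GI} makes both $K$ and $n$ independent of the target and the accuracy. On the line, Theorem~\ref{thm:variable} still allows us to fix $n$, while Theorem~\ref{thm:exact} shows that no measurable activation function allows us to fix both.

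\end{document}
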